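# Worst-Case Łojasiewicz Exponents and Proximal Gradient Rates in Quadratic Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Lara and Yen studied the proximal gradient method with a strongly quasiconvex term under the Polyak-Kurdyka-Łojasiewicz property, and applied it to quadratic fractional programs. We show how far their convergence result can be made quantitative. The objective is a convex quadratic plus the maximum of $J$ ratios on a polyhedron of $\mathbb R^n$. The numerators are strongly convex quadratics, and the denominators are affine and lie between two positive constants. Write the worst Łojasiewicz exponent of this class as $1-1/\mathcal N$. For one ratio, $\mathcal N=3$ in every dimension, and the rate $O(1/k)$ for the iterates is optimal. For each fixed $J\ge2$, $\mathcal N$ lies between constant multiples of $n^{J-1}$ and $n^J$. Moreover, $\log\mathcal N\sim J\log(n/J)$ when $J$ and $n/J$ both tend to infinity. The lower bounds come from problems on boxes whose iterates converge slowly to a unique minimizer from an open set of starting points. All rates are for stepsizes in a compact subset of $]0,1/L[$, and their constants depend on the problem.

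**Keywords:** Quadratic fractional programming; Strong quasiconvexity; Proximal gradient algorithms; Łojasiewicz exponent; Lower bounds

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be a polyhedron with indicator function $\iota_K$, and let $f$ be a convex quadratic function. We consider the problem

$$\min_{x\in\mathbb R^n}F(x):=h(x)+f(x),\qquad h(x):=\max_{1\le j\le J}\frac{q_j(x)}{\ell_j(x)}+\iota_K(x),\tag{1.1}$$

where each $q_j$ is a strongly convex quadratic and each $\ell_j$ is affine and lies between two positive constants on $K$.

The function $h$ is strongly quasiconvex, and (1.1) is one of the applications proposed by Lara and Yen [10, Examples 3.2 and 4.2]. Their main convergence result [10, Theorem 3.3] rests on the Polyak-Kurdyka-Łojasiewicz (PKL) property. For fractional functions they deduce this property from semialgebraicity, which does not identify an exponent. The exponent is what governs the speed: exponent $1-1/N$ gives linear convergence if $N=2$, and the rate $O(k^{-1/(N-2)})$ for the iterates if $N>2$ [7].

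Dimension-free exponents are known for several related models. Li and Pong [12] obtained $1/2$ for minima of quadratic-plus-polyhedral functions, and Boţ, Dao and Li [3] obtained $1/2$ for sparse generalized eigenvalue problems. Jiang and Li [8] found $3/4$ at the solutions of the trust region subproblem, and Chen, Pan and Qi [5] found $3/4$ for piecewise linear-quadratic functions on the sphere. For a strongly quasar-convex term, Brito, Lara and Yuan [4] proved linear convergence of a proximal gradient method when both terms have a common minimizer. These results do not cover (1.1). General effective inequalities, such as those in [11], give values of $N$ that are exponential in $n$.

**Our contribution:** Let $1-1/\mathcal N(n,J)$ be the worst exponent of problem (1.1). We prove that $\mathcal N(n,1)=3$ for all $n$, whereas

$$2\left\lfloor \frac n{J^2}\right\rfloor^{J-1}\le\mathcal N(n,J)\le2\left(\frac{2en}{J}\right)^J\qquad(J\ge2,\ n\ge2J^2).\tag{1.2}$$

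We also show that $\log\mathcal N(n,J)$ is comparable to $J\log(2n/J)$ throughout the range $2\le J\le n$, and we find its leading term when $J$ and $n/J$ are large. Each lower bound is realized by sequences that the algorithm generates. In particular, no positive power rate is valid in all dimensions once there are two ratios, the number used in the experiment of [10].

Section 2 collects the tools. Section 3 reduces the question to a function of one variable and proves the upper bounds. Section 4 constructs the slow examples.

## 2 Preliminaries and Basic Definitions

The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Quadratic means of degree at most two. We work under the following assumptions.

**(A1)** $K$ is a nonempty polyhedron, and each $q_j$ is quadratic with Hessian $A_j\succ0$.

**(A2)** Each $\ell_j$ is affine with gradient $b_j$, and $0<\underline\ell\le\ell_j\le\overline\ell$ on $K$.

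**(A3)** $f$ is convex and quadratic, and $L>0$ is a Lipschitz constant of $\nabla f$.

Then $h$ and $F$ are coercive, semialgebraic and Lipschitz on bounded subsets of $K$. By the maximum and sum rules [15], the limiting subdifferential at $x\in K$ is

$$\partial^{\lim}F(x)=\nabla f(x)+\operatorname{conv}\left\{\frac{\nabla q_j(x)-h(x)b_j}{\ell_j(x)}:\ \frac{q_j(x)}{\ell_j(x)}=h(x)\right\}+N_K(x).\tag{2.1}$$

We put $d(x):=\operatorname{dist}(0,\partial^{\lim}F(x))$.

**Definition 2.1.** Let $N\ge2$. We say that $F$ satisfies $(\mathrm{PKL}_N)$ at $\bar x\in K$ if
$$F(x)-F(\bar x)\le C\,d(x)^{N/(N-1)}\quad\text{for all }x\in K\text{ near }\bar x.$$
We denote by $\mathcal N(n,J)$ the infimum of those $N$ for which this holds at every point of $K$, for every problem satisfying (A1)–(A3) with $n$ variables and $J$ ratios.

This is the PKL property with desingularizing function $cs^{1/N}$, that is, with exponent $1-1/N$. It becomes weaker as $N$ grows.

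The proximal gradient algorithm [10, Algorithm 1] starts from $x^1\in K$ and takes

$$x^{k+1}\in\operatorname*{argmin}_{y}\Big\{h(y)+\frac1{2\beta_k}\|y-x^k+\beta_k\nabla f(x^k)\|^2\Big\},\qquad\underline\beta\le\beta_k\le\overline\beta.\tag{2.2}$$

For each problem, $0<\underline\beta\le\overline\beta<1/L$ are arbitrary but fixed. With $\Delta_k:=F(x^k)-F(x^{k+1})$, the descent lemma and the optimality condition for (2.2) give

$$\|x^{k+1}-x^k\|^2\le C\Delta_k,\qquad d(x^{k+1})\le C\|x^{k+1}-x^k\|.\tag{2.3}$$

**Lemma 2.1.** ([1, 7]) *Every sequence generated by (2.2) converges to a point $x^*$ with $d(x^*)=0$. If $(\mathrm{PKL}_N)$ holds at $x^*$ with $N>2$, then*
$$\|x^k-x^*\|=O(k^{-1/(N-2)}),\qquad F(x^k)-F(x^*)=O(k^{-N/(N-2)}).$$

We use semialgebraic selection and Puiseux expansions [2]. For small $s>0$, a semialgebraic function $g(s)$ is a convergent Laurent series in some $s^{1/\kappa}$, $\kappa\in\mathbb N$, with finitely many negative powers. Hence either $g$ vanishes for small $s$, or $g(s)\sim as^\alpha$ with $a\ne0$. In the second case $\alpha$ is the *order* of $g$, and $g'(s)\sim a\alpha s^{\alpha-1}$ if $\alpha\ne0$.

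If $\varphi$ is semialgebraic on an interval, its *orders at $\bar t$* are the orders of those functions $s\mapsto\varphi(\bar t\pm s)-\varphi(\bar t)$ that are defined and nonzero for small $s>0$.

The last tool is the two-homogeneous Bézout theorem.

**Lemma 2.2.** ([13]) *Consider $a+b$ polynomial equations on $\mathbb C^a\times\mathbb C^b$, the $i$-th having degrees at most $(\delta_i,\delta_i')$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $X^aY^b$ in $\prod_i(\delta_iX+\delta_i'Y)$.*

## 3 Convergence Rates in Quadratic Fractional Programming

### 3.1 Reduction to One Variable

Fixing the value of the ratios makes (1.1) convex. This is the classical parametric approach to fractional programming [6], and we need a quantitative form of it.

**Definition 3.1.** A *profile* of $F$ is one of the following pairs $(\tau,\varphi)$, with $\varphi$ defined on an interval $I$.

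(a) $\tau=h$, $I=[\min h,+\infty[$ and $\varphi(t)=t+\min\{f(y):h(y)\le t\}$.

(b) If $J=1$: $\tau=\ell_1$, $I=\ell_1(K)$ and $\varphi(t)=\min\{F(y):y\in K,\ \ell_1(y)=t\}$.

The minima are attained by coercivity, and $\varphi$ is semialgebraic.

**Lemma 3.1.** *Let $(\tau,\varphi)$ be a profile and let $U\subseteq K$ be bounded. There is $C$ such that*
$$\varphi(\tau(x))\le F(x)\le\varphi(t)+C\big(d(x)^2+(t-\tau(x))^2\big),\qquad\forall x\in U,\ \forall t\in I.\tag{3.1}$$

*Proof.* The first inequality follows from the definition. For the second, take $\xi\in\partial^{\lim}F(x)$ with $\|\xi\|=d(x)$. By (2.1), there are $\lambda_j\ge0$ with $\sum_j\lambda_j\ell_j(x)=1$ such that the function
$$\Psi:=f+\sum_j\lambda_j\big(q_j-h(x)\ell_j\big)$$
satisfies $\Psi(x)=f(x)$ and $\xi-\nabla\Psi(x)\in N_K(x)$. It is strongly convex with modulus $\gamma:=\min_j\lambda_{\min}(A_j)/\overline\ell$. Hence, for $y\in K$,
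$$\Psi(y)\ge f(x)+\langle\xi,y-x\rangle+\tfrac\gamma2\|y-x\|^2.$$
Put $b:=\sum_j\lambda_jb_j$, so that $\|b\|\le\max_j\|b_j\|/\underline\ell$. If $s\ge h(y)$, then $q_j(y)\le s\ell_j(y)$ for all $j$, and therefore
$$\Psi(y)\le f(y)+(s-h(x))\big(1+\langle b,y-x\rangle\big).$$
Combining the two inequalities,
$$F(x)\le s+f(y)+d(x)\|y-x\|+(s-h(x))\langle b,y-x\rangle-\tfrac\gamma2\|y-x\|^2.\tag{3.2}$$

Let $y$ attain the minimum that defines $\varphi(t)$. Take $s=t$ in case (a) and $s=h(y)$ in case (b). Then $s+f(y)=\varphi(t)$, and
$$|(s-h(x))\langle b,y-x\rangle|\le C|t-\tau(x)|\,\|y-x\|.$$
This is clear in case (a). In case (b), $I$ is a compact interval and is the image of a segment of $K$. So $\varphi$ is bounded above, and the minimizers $y$ stay in a bounded set. Thus $|s-h(x)|\le C\|y-x\|$, while $|\langle b,y-x\rangle|\le|t-\tau(x)|/\underline\ell$.

Inserting this bound in (3.2) and maximizing over $\|y-x\|$ gives (3.1). $\square$

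Yu, Li and Pong [16] transfer exponents from a function to its inf-projection. Inequality (3.1) lets us go in the opposite direction.

**Proposition 3.1.** *Let $(\tau,\varphi)$ be a profile, $\bar x\in K$ and $N\ge2$. If the orders of $\varphi$ at $\bar t:=\tau(\bar x)$ are at most $N$, then $F$ satisfies $(\mathrm{PKL}_N)$ at $\bar x$.*

*Proof.* If $d(\bar x)>0$, then $d$ is bounded away from zero near $\bar x$ and the claim is immediate. Otherwise (3.1) gives $F(\bar x)=\varphi(\bar t)$. Translate so that this value and $\bar t$ are both zero.

Take $x\in K$ near $\bar x$, and put $t=\tau(x)$ and $d=d(x)$. We may suppose that $d\le1$ and $|t|\le1$. Since $F(x)\le\varphi(t)+Cd^2$, it suffices to bound $\varphi(t)$ when it is positive. Suppose that $t>0$, the other side being symmetric, and let $\alpha\le N$ be the order on this side. By (3.1),
$$\varphi(t)-\varphi(t-s)\le C_1(d^2+s^2),\qquad0\le s\le t.$$

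If $\alpha<2$, take $s=t$. Since $C_1t^2\le\varphi(t)/2$ for small $t$, we get $\varphi(t)\le2C_1d^2$.

If $\alpha\ge2$, then $\varphi'\ge c_1t^{\alpha-1}$ on $[t/2,t]$. Taking $s=\min\{1/2,c_1/(2C_1)\}\,t^{\alpha-1}$ gives $t^{2\alpha-2}\le Cd^2$. Hence $\varphi(t)\le Cd^{\alpha/(\alpha-1)}\le Cd^{N/(N-1)}$. $\square$

**Remark 3.1.** If $f=0$, profile (a) is $\varphi(t)=t$. Thus $h$ alone satisfies $(\mathrm{PKL}_2)$ for all $n$ and $J$. The large exponents found below arise only when the two terms are added.

### 3.2 Upper Bounds for the Exponent

For one ratio the bound does not depend on the dimension.

**Theorem 3.1.** *Suppose that (A1)–(A3) hold with $J=1$. Then $F$ satisfies $(\mathrm{PKL}_3)$ at every point of $K$. Every sequence generated by (2.2), with limit $x^*$, satisfies $\|x^k-x^*\|=O(1/k)$ and $F(x^k)-F(x^*)=O(1/k^3)$.*

*Proof.* Use profile (b), and fix $\bar t\in I$ and one side of it contained in $I$. By semialgebraicity, for $t\neq\bar t$ close to $\bar t$ on that side, the unique minimizer defining $\varphi(t)$ lies in the relative interior of a fixed face $P$ of $K$. By convexity it minimizes $q_1/t+f$ on $\operatorname{aff}P\cap\{\ell_1=t\}$.

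The function $\ell_1$ is not constant on $P$. Complete the square in $q_1$ and then diagonalize the Hessian of $f$ in the directions where $\ell_1$ is constant. This gives affine coordinates $(u,t)$ on $\operatorname{aff}P$, with $t=\ell_1$, in which
$$q_1=\tfrac12\|u\|^2+q_0(t),\qquad f=\sum_{i\in M}\frac{(u_i-l_i(t))^2}{2\rho_i}+\sum_{i\notin M}a_iu_i+f_0(t).$$
Here $\rho_i>0$, the $l_i$ are affine, and $q_0,f_0$ are quadratic. Convexity of $f$ excludes terms $u_it$ with $i\notin M$ and gives $f_0''\ge0$.

Minimizing over $u$ shows that, on the chosen side, $\varphi$ agrees with
$$g(t):=\frac{q_0(t)}t+f_0(t)+\sum_{i\in M}\frac{l_i(t)^2}{2(t+\rho_i)}-\frac t2\sum_{i\notin M}a_i^2.$$
This function is analytic on $]0,+\infty[$, and
$$t^3g''(t)=2q_0(0)+f_0''t^3+\sum_{i\in M}l_i(-\rho_i)^2\Big(\frac t{t+\rho_i}\Big)^3.$$
The right-hand side is either constant or has a positive derivative on $]0,+\infty[$. So either $g$ is affine, or $g''(\bar t)$ and $g'''(\bar t)$ are not both zero. The orders of $\varphi$ are therefore at most $3$, and Proposition 3.1 and Lemma 2.1 apply. $\square$

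For several ratios we count complex solutions of the optimality conditions. The count resembles the algebraic degree $2^i\binom ni$ of a quadratic program with $i$ active quadratic constraints, computed by Nie and Ranestad [14]. Our data need not be generic, so we must also prove that the relevant solutions are isolated.

**Theorem 3.2.** *Suppose that (A1)–(A3) hold, and put*
$$D:=\max_{1\le i\le\min\{n,J\}}2^{i+1}\binom ni.$$
*Then $F$ satisfies $(\mathrm{PKL}_D)$ at every point of $K$. Every sequence generated by (2.2), with limit $x^*$, satisfies $\|x^k-x^*\|=O(k^{-1/(D-2)})$.*

*Proof.* Use profile (a), and let $\alpha>1$ be an order of $\varphi$ at some $\bar t$. By Proposition 3.1 and Lemma 2.1, it suffices to prove $\alpha\le D$. Let $t\ne\bar t$ be close to $\bar t$ on the corresponding side.

Since $t>\min h$, the convex program $\min\{f(y):y\in K,\ q_j(y)\le t\ell_j(y)\ \forall j\}$ has a feasible point at which all the quadratic constraints are strict. A minimizer $y$ therefore has Lagrange multipliers. Let $P$ be the face of $K$ containing $y$ in its relative interior, and restrict all functions to $\operatorname{aff}P\cong\mathbb R^{p}$. By Carathéodory's theorem, there are an index set $M$ and numbers $\lambda_j>0$ such that
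$$\nabla f(y)+\sum_{j\in M}\lambda_j\nabla(q_j-t\ell_j)(y)=0,\qquad(q_j-t\ell_j)(y)=0\quad(j\in M),\tag{3.3}$$
and the gradients in the sum are linearly independent. In particular $i:=|M|\le\min\{p,J\}$.

After shrinking the range of $t$, we may take $P$ and $M$ fixed and $(y,\lambda)$ semialgebraic in $t$. If $M$ were empty, $y$ would minimize $f$ on $\operatorname{aff}P$ and $\varphi(t)-t$ would be constant, contradicting $\alpha>1$. So $i\ge1$ and $\nabla^2f+\sum_{j\in M}\lambda_jA_j\succ0$. Together with linear independence, this makes the Jacobian of (3.3) with respect to $(y,\lambda)$ nonsingular.

Write $t=\bar t\pm z^\kappa$, with $\kappa$ chosen so that $y$ and $\lambda$ extend to meromorphic functions of $z$ near $0\in\mathbb C$. On a small punctured disc, (3.3) still holds and the Jacobian is still nonsingular. The function
$$\Phi(z):=t+f(y)-\varphi(\bar t)$$
has a zero of order $\kappa\alpha$ at $0$. For small $\varepsilon\ne0$, the equation $\Phi(z)=\varepsilon$ has $\kappa\alpha$ distinct roots in the punctured disc, and these give at least $\alpha$ distinct values of $t$. We obtain at least $\alpha$ complex solutions $(y,t,\lambda)$ of (3.3) together with
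$$t+f(y)=\varphi(\bar t)+\varepsilon.\tag{3.4}$$

Each of these solutions is isolated. Indeed, by the implicit function theorem, the nearby solutions of (3.3) form a graph over $t$. This graph is our branch, on which $\Phi$ is not constant.

In the groups of variables $(y,t)$ and $\lambda$, the system (3.3)–(3.4) has $p$ equations of degrees at most $(1,1)$ and $i+1$ equations of degrees at most $(2,0)$. Lemma 2.2 gives $\alpha\le2^{i+1}\binom pi\le D$. $\square$

## 4 Lower Bounds and Worst-Case Examples

### 4.1 Slowly Convergent Sequences

A large exponent does not by itself make the algorithm slow, since the iterates might avoid the flat directions. The next result gives an open set from which they do not.

**Proposition 4.1.** *Suppose that (A1)–(A3) hold, that $\bar x$ is the unique minimizer of $F$, and that $N>2$. Let $x(\cdot)$ be a continuous curve in $K$ with $x(0)=\bar x$ such that, for small $s>0$,*
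$$h(x(s))>h(\bar x),\qquad F(x(s))-F(\bar x)\le C\big(h(x(s))-h(\bar x)\big)^N.\tag{4.1}$$
*Then there is a nonempty relatively open set $\Omega\subseteq K$ such that every sequence generated by (2.2) from $x^1\in\Omega$ converges to $\bar x$ and satisfies*
$$\|x^k-\bar x\|\ge c\,k^{-1/(N-2)},\qquad F(x^k)-F(\bar x)\ge c\,k^{-N/(N-2)},\qquad\forall k\ge1,\tag{4.2}$$
*where $c>0$ may depend on $x^1$. In particular, $\mathcal N(n,J)\ge N$.*

*Proof.* Normalize $h(\bar x)=F(\bar x)=0$ and use profile (a). If $y_t$ attains the minimum defining $\varphi(t)$, then
$$\varphi(t)=F(y_t)+(t-h(y_t)),$$
a sum of two nonnegative terms. Hence $\varphi(t)>0$ for $t>0$, while $\varphi(0)=0$. By (3.1) and (4.1), $\varphi(t)\le Ct^N$ for small $t>0$. So there is $\alpha\ge N$ such that $\varphi(t)\asymp t^\alpha$ and $|\varphi'(t)|\le Ct^{\alpha-1}$ for these $t$.

Define
$$g(x):=F(x)-\varphi(h(x))\ge0,\qquad\psi(x):=F(x)-2g(x),$$
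$$\Omega:=\{x\in K:F(x)<\varepsilon,\ h(x)>0,\ g(x)<\psi(x)\}.$$
The sets $\{F<\varepsilon\}$ shrink to $\bar x$ as $\varepsilon\downarrow0$, so $\Omega$ is relatively open for small $\varepsilon$. It contains $y_t$ for small $t>0$, because $F(y_t)\le\varphi(t)$, $h(y_t)\ge t-\varphi(t)>0$ and $g(y_t)=0$. On $\Omega$ we have $\psi\le\varphi\circ h\le F\le3\psi$, and thus $\psi\asymp F\asymp h^\alpha$.

We claim that $\Omega$ is invariant for small $\varepsilon$. The constants in this argument do not depend on $\varepsilon$. Write $t_k,g_k,\psi_k$ for the values of $h,g,\psi$ at $x^k$, and suppose that $x^k\in\Omega$. Then $F(x^{k+1})<\varepsilon$, and (2.3) gives
$$|t_{k+1}-t_k|\le C\sqrt{\Delta_k}\le C\sqrt{F(x^k)}\le Ct_k^{\alpha/2}\le t_k/2.$$
In particular $t_{k+1}>0$. By the mean value theorem,
$$\Delta_k\le Ct_k^{\alpha-1}\sqrt{\Delta_k}+g_k-g_{k+1}.$$
Put $\theta:=1-2/\alpha\in\,]0,1[$. Young's inequality yields
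$$\Delta_k\le2(g_k-g_{k+1})+C\psi_k^{1+\theta},\qquad\text{that is,}\qquad\psi_{k+1}\ge\psi_k-C\psi_k^{1+\theta}.\tag{4.3}$$
By (3.1) and (2.3), we also have $g_{k+1}\le C_0\Delta_k$. With (4.3) and $g_k<\psi_k$, this gives
$$g_{k+1}\le\frac{2C_0}{1+2C_0}\psi_k+C\psi_k^{1+\theta}.$$
Since $0<\psi_k<\varepsilon$, we conclude that $g_{k+1}<\psi_{k+1}$ for small $\varepsilon$. This proves the claim.

By Lemma 2.1, the sequence converges to a point $x^*$ with $d(x^*)=0$ and $F(x^*)<\varepsilon$. For small $\varepsilon$, the inequality $(\mathrm{PKL}_D)$ at $\bar x$ forces $F(x^*)=0$, so $x^*=\bar x$.

Finally, (4.3) gives $\psi_{k+1}^{-\theta}\le\psi_k^{-\theta}+C$. Hence
$$F(x^k)\ge\psi_k\ge ck^{-\alpha/(\alpha-2)},\qquad\|x^k-\bar x\|\ge ct_k\ge ck^{-1/(\alpha-2)}.$$
Since $\alpha\ge N$, this implies (4.2). By Lemma 2.1, $(\mathrm{PKL}_{N'})$ fails at $\bar x$ for every $N'<N$. $\square$

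**Example 4.1.** On $K=[0,1]$, let $h(x)=(x^2+2x)/(1+x)$ and $f(x)=(x-1)^2$. Then $F(x)=1+x^3/(1+x)$ and $h(x)\ge x$. Proposition 4.1 applies with $\bar x=0$ and $N=3$. Hence the exponent and both rates in Theorem 3.1 are optimal.

**Remark 4.1.** Every example extends to larger $J$ by repeating a ratio. It extends to larger $n$ by replacing $K$ with $K\times\{0\}$ and adding the squares of the new variables to each $q_j$. The iterates are unchanged, and $\mathcal N$ is nondecreasing in both arguments.

### 4.2 Problems with Several Ratios

Large Łojasiewicz exponents are classically produced by chains $v_{j+1}=v_j^m$, as in Kollár's examples [9]. We have to encode such a chain with very few quadratics while keeping every numerator convex. We write each power as a sum of partial fractions whose denominators are squared distances to fixed points. When several variables $v_j$ share the same squared norm, they cost only one ratio each, plus one for the whole group, however large $m$ is.

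**Theorem 4.1.** *Let $r,B\ge1$ and $m\ge2$ be integers, and put*
$$J=B(r+1),\qquad n=Br\big(1+m(r+1)\big),\qquad N=2m^{Br}.$$
*There is a problem (1.1) satisfying (A1)–(A3), with $J$ ratios on a full-dimensional box in $\mathbb R^n$, that has a unique minimizer $\bar x$ and for which the conclusions of Proposition 4.1 hold with this $N$.*

*Proof.* **Step 1: the variables.** Let $R:=Br$, and split $v\in\mathbb R^R$ into $B$ groups of $r$ consecutive coordinates. Write $v_{[j]}\in\mathbb R^r$ for the group containing $v_j$, and $e_j\in\mathbb R^r$ for the unit vector with $\langle v_{[j]},e_j\rangle=v_j$.

For $1\le j\le R$ and $1\le i\le m$, introduce variables $(w_{ji},u_{ji})\in\mathbb R^r\times\mathbb R$. Collect them in a vector $\zeta$, so that $x=(v,\zeta)\in\mathbb R^n$.

Fix distinct $\sigma_1,\dots,\sigma_m\in\,]-1,1[$, and put
$$\rho_i:=1-\sigma_i^2,\qquad p_{ji}:=v_{[j]}+\sigma_ie_j,\qquad\pi_{ji}:=\|p_{ji}\|^2+\rho_i=1+\|v_{[j]}\|^2+2\sigma_iv_j.$$
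Each $\pi_{ji}$ is positive. The set
$$Z:=\{x:\ w_{ji}=p_{ji}/\pi_{ji},\ u_{ji}=1/\pi_{ji}\ \text{ for all }j,i\}$$
is a graph over $v$. Let $\bar x$ be its point with $v=0$.

On $Z$ we have $\langle w_{ji},e_j\rangle-\sigma_iu_{ji}=v_j/\pi_{ji}$. With $a_i:=\prod_{i'\ne i}(2\sigma_{i'}-2\sigma_i)^{-1}$, partial fractions give
$$\sum_{i=1}^m\frac{a_i}{Y+2\sigma_iX}=\frac{X^{m-1}}{\prod_i(Y+2\sigma_iX)}.$$
Take $X=v_j$ and $Y=1+\|v_{[j]}\|^2$. The linear form $o_j(\zeta):=\sum_ia_i(\langle w_{ji},e_j\rangle-\sigma_iu_{ji})$ then satisfies
$$o_j=\frac{v_j^m}{\prod_i\pi_{ji}}\qquad\text{on }Z.\tag{4.4}$$

**Step 2: a sum of squares built from few quadratics.** For each pair $(j,i)$, with indices omitted, define
$$E:=\|w\|^2+\rho u^2-u,\qquad G:=up-w,\qquad H:=1-\langle p,w\rangle-\rho u.$$
The functions $E$, $H$ and the components of $G$ are quadratic in $x$ and vanish on $Z$. Expanding with $\pi=\|p\|^2+\rho$ gives
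$$\pi E+\langle p,G\rangle+H=\pi\Big(\big\|w-\tfrac p\pi\big\|^2+\rho\big(u-\tfrac1\pi\big)^2\Big).\tag{4.5}$$
Let $\Sigma(x)$ be the sum of (4.5) over all $(j,i)$. Then $\Sigma\ge0$, with equality exactly on $Z$.

Let $\mu(x)$ be the vector whose entries are $v_1,\dots,v_R$, followed by the squared norms of all groups except the first. It has $R+B-1=J-1$ entries, and $\mu(\bar x)=0$. Put
$$\omega:=\|v_{[1]}+\tfrac12e_1\|^2.$$
For $j\le r$ we have $\pi_{ji}=\omega+\frac34-v_1+2\sigma_iv_j$. The remaining $\pi_{ji}$, and all the $p_{ji}$, are affine functions of $\mu(x)$. Expanding these coefficients on the left of (4.5), we obtain
$$\Sigma=\omega\,Q_*+Q_0+\langle\mu(x),Q\rangle,\tag{4.6}$$
where
$$Q_*:=\sum_{j\le r}\sum_iE_{ji},\qquad Q_0:=\sum_{j,i}\big(E_{ji}+\sigma_i\langle e_j,G_{ji}\rangle+H_{ji}\big)-\tfrac14Q_*,$$
and each of the $J-1$ entries of $Q$ is a linear combination of the $E_{ji}$ and the components of the $G_{ji}$.

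Thus $Q_*$, $Q_0$ and $Q$ are quadratic and vanish on $Z$, and $Q_*$ is convex. The degree-two part of $Q_0$ is a positive definite form in $\zeta$ plus a bilinear form in $(v,\zeta)$. It is therefore at least $c_1\|\zeta\|^2-C_1\|v\|^2$ for some $c_1,C_1>0$.

**Step 3: the problem.** For constants $T,\eta>0$ and a parameter $\nu\in\mathbb R^{J-1}$, define
$$S:=\sum_{j=1}^{R-1}(v_{j+1}-\eta o_j)^2+o_R^2,\qquad\ell^\nu:=\big\langle v_{[1]}+\tfrac12e_1,\ (\nu_1,\dots,\nu_r)+\tfrac12e_1\big\rangle,$$
$$q^\nu:=Q_0+\langle\nu,Q\rangle+TS+Tv_1\ell^\nu,\qquad f:=Q_*-Tv_1.$$
The function $f$ is convex and quadratic. In $x$, the function $q^\nu$ is quadratic and $\ell^\nu$ is affine. Both are affine in $\nu$.

We have $\ell^0=\frac14+\frac12v_1$ and $(v_{j+1}-\eta o_j)^2\ge\frac12v_{j+1}^2-\eta^2o_j^2$. So the degree-two part of $q^0$ is at least
$$c_1\|\zeta\|^2+\big(\tfrac T2-C_1\big)\|v\|^2-T\eta^2\sum_jo_j(\zeta)^2.$$
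Fix $T>2C_1$, and then $\eta$ so small that this form is positive definite.

Choose a simplex $\Theta\subset\mathbb R^{J-1}$ with $0$ in its interior, so small that $q^\nu$ is strongly convex and $\ell^\nu(\bar x)>0$ for all $\nu\in\Theta$. Then choose a box $K$ centered at $\bar x$, so small that $\mu(K)\subseteq\Theta$ and $\ell^\nu>0$ on $K$ for all $\nu\in\Theta$. Define
$$h:=\max\{q^\nu/\ell^\nu:\ \nu\text{ is a vertex of }\Theta\}+\iota_K.$$
There are $J$ vertices, and (A1)–(A3) hold.

**Step 4: the minimizer.** Fix $x\in K$. The affine function $\nu\mapsto q^\nu(x)-h(x)\ell^\nu(x)$ is nonpositive at the vertices of $\Theta$, and hence at $\nu=\mu(x)$. For this $\nu$ we have $\ell^\nu(x)=\omega>0$, and (4.6) gives $q^\nu(x)=\Sigma+TS-\omega f$. Consequently
$$F\ge\frac{\Sigma+TS}{\omega}\ge0\qquad\text{on }K.\tag{4.7}$$
On $Z\cap K$ we have $q^\nu=TS+Tv_1\ell^\nu$ and $f=-Tv_1$, so
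$$F=\frac{TS}{\min_{\nu\in\Theta}\ell^\nu},\qquad h=Tv_1+F\qquad\text{on }Z\cap K.\tag{4.8}$$
In particular $F(\bar x)=h(\bar x)=0$.

If $F(x)=0$, then (4.7) gives $x\in Z$ and $S(x)=0$. By (4.4), $o_R=0$ implies $v_R=0$. This implies $o_{R-1}=0$, and so on down to $v_1=0$. Hence $\bar x$ is the unique minimizer.

**Step 5: the flat curve.** Consider the equations
$$v_{j+1}-\eta\,\frac{v_j^m}{\prod_i\pi_{ji}}=0,\qquad1\le j<R.$$
Since $m\ge2$, their Jacobian with respect to $(v_2,\dots,v_R)$ at $v=0$ is the identity. They therefore define a smooth curve $v(s)$ through $0$ with $v_1(s)=s$. Let $x(s)$ be the point of $Z$ above $v(s)$.

By induction, $v_j(s)=O(s^{m^{j-1}})$. Thus $S(x(s))=o_R^2=O(s^N)$ by (4.4). By (4.8),
$$F(x(s))=O(s^N),\qquad h(x(s))=Ts+O(s^N).$$
Condition (4.1) holds, and Proposition 4.1 completes the proof. $\square$

We can now compare the upper and lower bounds.

**Corollary 4.1.** *The following assertions hold.*

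*(a) $\mathcal N(n,1)=3$ for every $n$.*

*(b) The bounds (1.2) hold for $J\ge2$ and $n\ge2J^2$.*

*(c) For $2\le J\le n$, we have $\log\mathcal N(n,J)\asymp J\log(2n/J)$, with absolute constants.*

*(d) If $J\to\infty$ and $n/J\to\infty$, then $\log\mathcal N(n,J)=(1+o(1))\,J\log(n/J)$.*

*Proof.* We use Remark 4.1 throughout. Part (a) follows from Theorem 3.1 and Example 4.1. The upper bounds in (b)–(d) follow from Theorem 3.2, since $\binom ni\le(en/J)^J$ for $i\le J\le n$. For the lower bounds we choose the parameters in Theorem 4.1.

(b): Take $B=1$, $r=J-1$ and $m=\lfloor n/J^2\rfloor$. The dimension used is $(J-1)(1+mJ)\le mJ^2\le n$.

(c): For $n\le4$, use $\mathcal N\ge3$. For $n\ge5$, take $r=1$, $B=\min\{\lfloor J/2\rfloor,\lfloor n/5\rfloor\}$ and $m=\lfloor(n/B-1)/2\rfloor$. Then $B\ge J/10$ and $m\ge\max\{2,n/(2J)\}$. Hence $m^3\ge2n/J$, and $\log\mathcal N\ge\frac J{30}\log(2n/J)$.

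(d): Fix $r$, and take $B=\lfloor J/(r+1)\rfloor$ and $m=\lfloor n/(J(r+1))\rfloor$. The dimension used is at most $J(1+mr)\le n$. We get $\log\mathcal N\ge\big(\frac r{r+1}-o(1)\big)J\log(n/J)$, and $r$ is arbitrary. $\square$

**Remark 4.2.** These results also apply to the stopping test $\|x^{k+1}-x^k\|^2<\varepsilon$ of [10, Proposition 3.7]. By Theorem 3.2 and Lemma 2.1, $F(x^k)-F(x^*)=O(1/k)$. Summing (2.3) from $k$ to $2k$ shows that the test is met within $O(\varepsilon^{-1/2})$ iterations, with a constant depending on the problem and the sequence. For the sequences of Theorem 4.1, however, (4.2) then shows that the returned point is at distance at least $c\,\varepsilon^{1/(2N-4)}$ from the solution as $\varepsilon\downarrow0$.

## 5 Conclusions

Under (A1)–(A3), the convergence of the proximal gradient method for (1.1) always has an explicit power rate, and the number of ratios governs how poor that rate can be. One ratio gives the optimal rate $1/k$ in every dimension. For fixed $J\ge2$, the rate $k^{-c/n^J}$ is guaranteed, and no rate better than $k^{-C/n^{J-1}}$ can be guaranteed for large $n$, where $c$ and $C$ depend only on $J$.

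Two questions remain open. For fixed $J\ge2$, a factor of order $n$ separates the bounds in (1.2). Also, the function $f$ in Theorem 4.1 is affine in some variables, and we have not determined the worst exponent when $f$ is required to be a least squares function.
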